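\documentclass[12pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{problemA}{Problem $\mathcal{A}$}
\newtheorem*{problemB}{Problem $\mathcal{B}$}
\newtheorem*{question}{Question}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\trho}{\tilde\rho}
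\newcommand{\tm}{\tilde m}

\begin{document}

\title[Large solutions of a higher order Boussinesq system]{On a higher order Boussinesq system with boundary feedback: large steady states, and blow-up for an open set of coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the fifth order Boussinesq system of Korteweg--de Vries type on a bounded interval, under the boundary feedback of Capistrano-Filho, Gallego and Pazoto, without any smallness assumption on the data. When one of the nonlinear terms $(\eta\eta_{xx})_x$, $u_xu_{xx}$ has a sufficiently large coefficient compared with the other two nonlinear terms containing three derivatives, we construct smooth compactly supported data whose energy becomes infinite at a finite time $T$, at the rate $(T-t)^{-3/5}$. For all admissible coefficients we construct steady states of arbitrarily large energy, so that the feedback is never globally stabilizing. Both results hold for every length of the interval and all positive feedback gains.
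\end{abstract}

\maketitle

\section{Introduction}

\subsection{Presentation of the problem}
Boussinesq systems describe long surface waves of small amplitude that travel in both directions along a channel. Starting from a higher order model of Olver \cite{Olver}, Capistrano-Filho, Gallego and Pazoto \cite{CGP} considered the system
\begin{equation}\label{sys}
\begin{cases}
\eta_t+u_x-au_{xxx}+a_1(\eta u)_x+a_2(\eta u_{xx})_x+bu_{xxxxx}=0,\\
u_t+\eta_x-a\eta_{xxx}+a_1uu_x+a_3(\eta\eta_{xx})_x+a_4u_xu_{xx}+b\eta_{xxxxx}=0,
\end{cases}
\end{equation}
for $x\in(0,L)$ and $t>0$, with the boundary conditions
\begin{equation}\label{bc}
\begin{cases}
\eta=\eta_x=u=u_x=0\quad\text{at } x=0 \text{ and } x=L,\\
u_{xx}(0,t)=-\alpha_1\eta_{xx}(0,t),\qquad u_{xx}(L,t)=\alpha_2\eta_{xx}(L,t).
\end{cases}
\end{equation}
We call the parameters \emph{admissible} if
\begin{equation}\label{adm}
L,a,b,a_1,a_3,a_4>0,\qquad a_2<0,\qquad \alpha_1,\alpha_2\ge0,\qquad \alpha_1+\alpha_2>0 .
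\end{equation}
This includes the range considered in \cite{CGP}, where both gains are positive. We write $U=(\eta,u)$, $X_0=[L^2(0,L)]^2$, and denote the energy by $E(t)=\frac12\|U(t)\|_{X_0}^2$.

For the linearized system, \eqref{bc} makes $E$ nonincreasing. For the full system, $E'$ also contains cubic terms with no sign. The following two problems were left open in \cite[Section 5]{CGP}.

\begin{problemA}
Is every solution of \eqref{sys}--\eqref{bc} global in time, or must the initial data be restricted?
\end{problemA}

\begin{problemB}
With one or two active feedback laws, does $E(t)$ tend to zero for every initial datum in $X_0$?
\end{problemB}

\subsection{Some previous results}
There are two main theorems in \cite{CGP}. The first states that for each $T>0$ there is $\rho(T)>0$ such that \eqref{sys}--\eqref{bc} is well-posed on $[0,T]$ for data of norm less than $\rho(T)$ in a subspace of $[H^3(0,L)]^2$ which contains $[C_c^\infty(0,L)]^2$. The second gives exponential decay for the linearized system. Bautista, Capistrano-Filho, Chentouf and Sierra Fonseca \cite{BCCS} obtained results of the same two kinds for a related fifth order system with a delayed feedback.

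For the third order KdV--KdV system, exponential decay of small solutions was proved by Pazoto and Rosier \cite{PR} and, with less damping, in \cite{CPR}. The recent paper \cite{CCGM} proves it, under a restriction on $L$, in the presence of a time-varying delay. It also records that global existence for large data is open in that setting.

Large solutions are better understood for scalar equations. Nontrivial steady states of the KdV equation on an interval were found by Doronin and Natali \cite{DN}; see also \cite{FN}. Self-similar blow-up for slightly supercritical generalized KdV equations on the line is due to Koch \cite{Koch} and Lan \cite{Lan}. The nonlinear capacity method gives nonexistence of global solutions for certain boundary value problems for scalar fifth order equations \cite{Kosh}. We are not aware of an earlier blow-up or non-decay result for \eqref{sys}--\eqref{bc}.

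\subsection{Main results and comments}
Solutions are understood in the sense of Definition \ref{defsol}. We begin with a statement which fixes the framework. Its proof is standard: it combines the multipliers of \cite{CGP,PR} with the absorption argument used in \cite{CCGM}.

\begin{proposition}\label{wp}
Assume \eqref{adm}. Each $U_0\in X_0$ generates a unique maximal solution of \eqref{sys}--\eqref{bc}, defined on an interval $[0,T_{\max})$, and $E(t)\to\infty$ as $t\to T_{\max}$ if $T_{\max}<\infty$. Moreover:
\begin{enumerate}
\item[(i)] if $U_0\in[C_c^\infty(0,L)]^2$, then $U\in C([0,T_{\max});[H^4(0,L)]^2)$ and \eqref{bc} holds for every $t<T_{\max}$;
\item[(ii)] there are $r,C,\mu>0$ such that $\|U_0\|_{X_0}\le r$ implies $T_{\max}=\infty$ and $E(t)\le Ce^{-\mu t}E(0)$.
\end{enumerate}
\end{proposition}

Our purpose is to show what can happen without the smallness condition. Put $\jb{y}=(1+y^2)^{1/2}$. The first main result concerns Problem $\mathcal A$.

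\begin{theorem}\label{main1}
There is an absolute constant $\varepsilon_0>0$ with the following property. Assume \eqref{adm} and
\begin{equation}\label{cone}
|a_2|+a_4<\varepsilon_0a_3\qquad\text{or}\qquad |a_2|+a_3<\varepsilon_0a_4 .
\end{equation}
Then there is a nonzero $\Phi\in C^\infty(\R;\R^2)$, depending only on $b,a_2,a_3,a_4$ and satisfying $|\Phi(y)|\le C\jb y^{-2}$, for which the following holds. Given $x_0\in(0,L)$ and $\sigma\in(0,\frac1{10})$, for every sufficiently small $T>0$ there is $U_0\in[C_c^\infty(0,L)]^2$ such that the solution of \eqref{sys}--\eqref{bc} has $T_{\max}=T$ and
\begin{equation}\label{asym}
\Big\|U(t)-\frac{1}{(T-t)^{2/5}}\,\Phi\Big(\frac{\cdot-x_0}{(T-t)^{1/5}}\Big)\Big\|_{X_0}\le C(T-t)^{-\sigma},\qquad 0\le t<T.
\end{equation}
In particular, $(T-t)^{3/5}E(t)\to\frac12\|\Phi\|^2_{L^2(\R)}>0$ as $t\to T$.
\end{theorem}

Thus the smallness hypothesis in the well-posedness theorem of \cite{CGP} cannot be removed. Under \eqref{cone} the radius $\rho(T)$ is necessarily finite for every $T$, and no additional regularity of the data, and no choice of length or of gains, restores global existence. In the Appendix we show that the same proof gives blow-up for Olver's model when the surface tension is weak and the velocity is measured close to the free surface.

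The constant $\varepsilon_0$ comes from a compactness argument and is not explicit. In particular, we do not prove blow-up for the specific coefficients derived in the Appendix of \cite{CGP}. Our second main result needs no condition like \eqref{cone}, and answers Problem $\mathcal B$ in the negative in all cases.

\begin{theorem}\label{main2}
Assume \eqref{adm}. There are functions $\eta_n\in C^\infty([0,L])$ with
\[
\eta_n=\eta_n'=\eta_n''=0\quad\text{at }x=0\text{ and }x=L,\qquad \lim_{n\to\infty}\|\eta_n\|_{L^2(0,L)}=\infty,
\]
such that each $(\eta_n,0)$ is a time-independent solution of \eqref{sys}--\eqref{bc}.
\end{theorem}

These steady states do not depend on the gains, because the traces measured by the feedback vanish on them. So the unique continuation property on which the linear decay theorem of \cite{CGP} rests fails for the nonlinear system, for every $L$.

Let us describe the proofs and the ideas they borrow. We look for a self-similar solution of the scale invariant part of \eqref{sys} as a superposition of modes $e^{\lambda t+i\xi x}$ with $\lambda>0$. On such modes the linear part has the positive determinant $\lambda^2+b^2\xi^{10}$, so the oscillations of the dispersive group disappear. When only $a_3$ or only $a_4$ is present, the equation then preserves a cone of positive functions. Positivity of Fourier transforms was used by Benjamin, Bona and Bose \cite{BBB} to construct solitary waves, and by Montgomery-Smith \cite{MS} to prove blow-up for a parabolic model. We compute a degree from a priori bounds, following the classical scheme of \cite{FLN}, and show that it persists under perturbations which destroy the positivity.

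We then localize the profile. As in \cite{CRS}, this is done by adjusting finitely many unstable directions in the data. Here we need only a bound on an essential spectral radius, which follows from a Kato smoothing estimate \cite{Kato} that is uniform on expanding intervals. Theorem \ref{main2} is proved by shooting with two parameters, using a Pr\"ufer angle and the Sonin--P\'olya function.

Sections \ref{Slin} and \ref{Snonlin} contain the linear estimates and the proof of Proposition \ref{wp}. The profile is constructed in Section \ref{Sprofile}, and Theorem \ref{main1} is proved in Section \ref{Sblow}. Section \ref{Ssteady}, which can be read independently, proves Theorem \ref{main2}. We close with some open problems and the Appendix.

\section{Well-posedness: Linear system}\label{Slin}

\subsection{Notation}
In Sections \ref{Slin}--\ref{Sblow} we use $bt$ as the time variable and write $a_i$ for $a_i/b$. This does not affect \eqref{cone}, and changes $\Phi$ only by a rescaling. With $J(\eta,u)=(u,\eta)$, the system becomes
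\begin{equation}\label{gen}
U_t+JU_{xxxxx}+\partial_x\big(B_0U+B_2U_{xx}+F_0(U,U)+F(U,U)\big)=0 .
\end{equation}
Here $B_0=J/b$, $B_2=-aJ/b$, and $F_0,F$ are the symmetric bilinear maps with
\[
F_0(U,U)=a_1\big(\eta u,\tfrac12u^2\big),\qquad F(U,U)=\big(a_2\eta u_{xx},\ a_3\eta\eta_{xx}+\tfrac{a_4}2u_x^2\big).
\]
Except in the proof of Proposition \ref{wp}(ii), $B_0$ and $B_2$ may be any constant real matrices.

Fix $x_0\in(0,L)$. For $1\le R\le\infty$ let
\[
\Omega_R=\big(-Rx_0,\,R(L-x_0)\big),\qquad \omega_R(x)=\jb x^{-2}+R^{-1},\qquad \HH_R=[L^2(\Omega_R)]^2 .
\]
We identify $\Omega_1$ with $(0,L)$. Note that $\Omega_\infty=\R$ and $\int_{\Omega_R}\omega_R\le\pi+L$. Functions on $\Omega_R$ are extended by zero, and $\|\cdot\|$, $(\cdot,\cdot)$ denote the $L^2$ norm and inner product. Let $\YY_R$ be the completion of $[C_c^\infty(\Omega_R)]^2$ for the norm
\[
\|U\|_{\YY_R}^2=\|U\|^2+\int\omega_R\big(|U_x|^2+|U_{xx}|^2\big)dx .
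\]
Thus $\YY_R=[H_0^2(\Omega_R)]^2$ if $R<\infty$, and $\YY_R\subset\HH_R\subset\YY_R'$. For a compact interval $I$ we set $\ZZ_R(I)=C(I;\HH_R)\cap L^2(I;\YY_R)$, with the sum of the two norms. For $f\in L^2(I;\YY_R')$ we put
\[
\|f\|_*=\sup\Big\{\int_I|\langle f,W\rangle|\,dt:\ \|W\|_{\ZZ_R(I)}\le1\Big\}\le\|f\|_{L^2(I;\YY_R')} .
\]
The identity $\int w|U_x|^2=-\int w\,U\cdot U_{xx}+\frac12\int w''|U|^2$, with $w=\jb x^{-1}+R^{-1}\le2\omega_R^{1/2}$, gives
\begin{equation}\label{interp}
\int\omega_R|U_x|^2\le\int\big(\jb x^{-1}+R^{-1}\big)|U_x|^2\le C\|U\|\,\|U\|_{\YY_R},
\end{equation}
with $C$ independent of $R$.

\subsection{A uniform smoothing estimate}
Let $A_RU=-JU_{xxxxx}$. For $R<\infty$ its domain consists of the $U\in[H^5(\Omega_R)]^2$ which satisfy \eqref{bc} at the endpoints $x_-<x_+$ of $\Omega_R$. Integration by parts gives
\begin{equation}\label{diss}
(A_RU,U)=-\alpha_1\eta_{xx}(x_-)^2-\alpha_2\eta_{xx}(x_+)^2 .
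\end{equation}
Hence $1-A_R$ is injective. It is also onto, because it is a linear differential system of total order ten with ten boundary conditions. The same applies to the formal adjoint $J\partial_x^5$, whose boundary conditions are \eqref{bc} with $-\alpha_i$ in place of $\alpha_i$. Therefore $A_R$ generates a contraction semigroup \cite{Pazy}, and $A_R^*$ is the formal adjoint. For $R=\infty$ the domain is $[H^5(\R)]^2$ and $A_\infty$ is skew-adjoint. In all cases $D(A_R^*)\subset\YY_R$.

A \emph{weak solution} of $U_t=A_RU+f$, $U(t_0)=U_0$, on $I=[t_0,t_1]$ is a weakly continuous map $U:I\to\HH_R$ such that
\begin{equation}\label{weak}
(U(t),W)=(U_0,W)+\int_{t_0}^t\big[(U,A_R^*W)+\langle f,W\rangle\big]ds,\qquad t\in I,\ W\in D(A_R^*).
\end{equation}

\begin{proposition}\label{lin}
Let $1\le R\le\infty$, $|I|\le1$, $U_0\in\HH_R$ and $f\in L^2(I;\YY_R')$. There is a unique weak solution $U$. It belongs to $\ZZ_R(I)$, and
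\begin{gather}
\|U\|_{\ZZ_R(I)}\le C\big(\|U_0\|+\|f\|_*\big),\label{kato}\\
\|U(t_1)\|^2\le\|U_0\|^2+2\int_I\langle f,U\rangle\,dt.\label{energy}
\end{gather}
The constant $C$ is independent of $R$ and $I$, and \eqref{energy} is an equality if $R=\infty$.
\end{proposition}

\begin{proof}
If $U_0=0$ and $f=0$, then \eqref{weak} shows that $z(t)=\int_{t_0}^tU$ lies in $D(A_R)$ and that $z'=A_Rz$. So $z=0$ by dissipativity, which proves uniqueness.

Suppose next that $U_0\in D(A_R)$ and $f\in C^1(I;\HH_R)$. Then there is a classical solution, and \eqref{energy} is clear. Let $\phi$ be the primitive of $\omega_R$ that vanishes at $x_-$ if $\alpha_2>0$, and at $x_+$ otherwise. For $R=\infty$ take $\phi=\arctan$. Then $|\phi|\le\pi+L$, and
\[
-2(A_RU,\phi JU)=\big[\phi|U_{xx}|^2\big]_{x_-}^{x_+}-\int\big(5\phi'|U_{xx}|^2-5\phi'''|U_x|^2+\phi^{(5)}|U|^2\big)dx,
\]
with no boundary term if $R=\infty$. The boundary term comes only from an endpoint with a positive gain $\alpha_i$, where $|U_{xx}|^2=(1+\alpha_i^2)\eta_{xx}^2$. Put $K=(\pi+L)(\alpha_i+\alpha_i^{-1})$ and $\PP=K-\phi J$, so that $K/2\le\PP\le3K/2$. By \eqref{diss},
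\begin{equation}\label{lyap}
\frac d{dt}(\PP U,U)\le-\int\big(5\phi'|U_{xx}|^2-5\phi'''|U_x|^2+\phi^{(5)}|U|^2\big)dx+2\langle f,\PP U\rangle .
\end{equation}
Since $|\phi'''|+|\phi^{(5)}|\le C\omega_R\le C$, inequality \eqref{interp} gives
\[
\frac d{dt}(\PP U,U)+\|U\|_{\YY_R}^2\le C\|U\|^2+2\langle f,\PP U\rangle .
\]
Multiplication by $\PP$ is bounded on $\ZZ_R(I)$, uniformly in $R$. Gronwall's lemma yields $\|U\|_{\ZZ_R(I)}^2\le C\|U_0\|^2+C\|f\|_*\|U\|_{\ZZ_R(I)}$, which implies \eqref{kato}. The general case follows by density.
\end{proof}

\section{Well-posedness: Nonlinear system}\label{Snonlin}

\begin{lemma}\label{est}
Let $|I|\le1$ and $U,V\in\ZZ_R(I)$.
\begin{enumerate}
\item[(a)] If $|g|\le\omega_R(|U|+|U_x|+|U_{xx}|)$, then $\|\partial_xg\|_*\le C|I|^{1/4}\|U\|_{\ZZ_R(I)}$.
\item[(b)] If $R<\infty$ and $g$ is $F(U,V)$ or $F_0(U,V)$, then
\[
\|\partial_xg\|_*\le CR\,|I|^{1/8}\|U\|_{\ZZ_R(I)}\|V\|_{\ZZ_R(I)} .
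\]
\end{enumerate}
The same bounds, without the powers of $|I|$, hold for $\|\partial_xg\|_{L^2(I;\YY_R')}$. The constants do not depend on $R$ or $I$.
\end{lemma}

\begin{proof}
In case (a) we have $|\int g\cdot W_x|\le C\|U\|_{\YY_R}\|W\|^{1/2}\|W\|_{\YY_R}^{1/2}$, by \eqref{interp}. In case (b), the inequality $\|U_x\|^2\le\|U\|\|U_{xx}\|$ gives
\begin{equation}\label{L1}
\|g\|_{L^1}\le C\big(\|U\|\|V\|_{H^2}+\|V\|\|U\|_{H^2}\big).
\end{equation}
Moreover $\|W_x\|_{L^\infty}\le C\|W\|^{1/4}\|W\|_{H^2}^{3/4}$ and $\|\cdot\|_{H^2}\le R^{1/2}\|\cdot\|_{\YY_R}$. In both cases we conclude by H\"older's inequality in time.
\end{proof}

\begin{definition}\label{defsol}
A \emph{solution} of \eqref{gen}, \eqref{bc} on a compact interval $I$ is a function $U\in\ZZ_1(I)$ which is a weak solution of $U_t=A_1U+f(U)$, where
\[
f(U)=-\partial_x\big(B_0U+B_2U_{xx}+F_0(U,U)+F(U,U)\big).
\]
On a general interval we require this on every compact subinterval.
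\end{definition}

Any $U\in C(I;[H^3(0,L)]^2)$ which satisfies \eqref{bc}, and satisfies \eqref{gen} in the sense of distributions, is a solution in this sense. Indeed, its regularizations in time take values in $D(A_1)$. Thus Theorem \ref{main1} also rules out a continuation in that class.

\begin{proof}[Proof of Proposition \ref{wp}]
By Proposition \ref{lin} and Lemma \ref{est} with $R=1$, the contraction principle gives a solution on an interval whose length depends only on a bound for $\|U_0\|$. The same estimates on short consecutive intervals give, for any two solutions on $I=[t_0,t_1]$,
\begin{equation}\label{lip}
\|U-V\|_{\ZZ_1(I)}\le C\|U(t_0)-V(t_0)\| ,
\end{equation}
where $C$ depends on $|I|$ and on bounds for their norms in $\ZZ_1(I)$. Uniqueness and the blow-up criterion follow.

(i) The function $W=U-U_0$ vanishes at $t=0$ and solves
\[
W_t=A_1W+\big(A_1U_0+f(U_0)\big)+\big(f(U)-f(U_0)\big).
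\]
On $[0,h]$ the two source terms have $\|\cdot\|_*$ norms at most $Ch$ and $Ch^{1/8}\|W\|_{\ZZ_1([0,h])}$. Hence $\|U(h)-U_0\|\le Ch$ for small $h$. Applying \eqref{lip} to $U$ and $U(\cdot+h)$, we find $U_t\in L^\infty(0,T;X_0)\cap L^2(0,T;H^2)$ for every $T<T_{\max}$. So $U$ is bounded in $H^2$ on $[0,T]$. The equation then bounds $U$ in $H^4$, and next in $H^5$. By interpolation, $U\in C([0,T];H^4)$. By \eqref{weak}, $U(t)\in D(A_1)$ for almost every $t$, and \eqref{bc} follows for every $t$ by continuity.

(ii) Inequality \eqref{lyap} also holds when $\phi$ is constructed from the weight $1$ instead of $\omega_1$. By density it holds for our solutions, in integrated form. With $B_0=J/b$ and $B_2=-aJ/b$, the linear part of $f(U)$ contributes $-b^{-1}(\|U\|^2+3a\|U_x\|^2)$ to $2\langle f(U),\PP U\rangle$. Using \eqref{L1} for the rest, we get
\[
\frac d{dt}(\PP U,U)\le-\big(c-C\|U\|\big)\|U\|_{H^2}^2
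\]
with $c>0$. Since $(\PP U,U)$ is equivalent to $\|U\|^2$, a small solution stays small, is global, and decays exponentially.
\end{proof}

\section{Self-similar solutions on the line}\label{Sprofile}

The goal of this section is the following result.

\begin{theorem}\label{profile}
There is $\varepsilon_0>0$ such that, if $a_3,a_4>0$ and \eqref{cone} holds, the system
\begin{equation}\label{hom}
S_t+JS_{xxxxx}+\partial_xF(S,S)=0,\qquad x\in\R,\ t<0,
\end{equation}
has a solution $S(x,t)=|t|^{-2/5}\Phi(x/|t|^{1/5})$, where $\Phi\in C^\infty(\R;\R^2)$ is nonzero and $|\Phi^{(j)}(y)|\le C_j\jb y^{-2}$ for all $j\ge0$.
\end{theorem}

\subsection{A fixed point problem}
Let $\XX$ be the space of real functions in $L^1(\R)\cap L^2(\R)$, with norm $\|\cdot\|_1+\|\cdot\|_2$. Its even and odd subspaces are denoted by $\XX_e$ and $\XX_o$. For $\vartheta\in(0,1)$ and $k\in\{2,3\}$ write
\[
\rho=\vartheta^{1/5},\qquad\trho=(1-\vartheta)^{1/5},\qquad d\mu_k=\rho^k\trho^{\,6-k}\frac{d\vartheta}{\vartheta(1-\vartheta)} .
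\]
Then $\int(\rho\trho)^{-s}d\mu_k<\infty$ for $s<2$. With $f_\rho=\rho^{-1}f(\cdot/\rho)$, define
\[
f\star_kg=\int_0^1f_\rho*g_{\trho}\ d\mu_k .
\]
If $\check f(x)=\int f(z)e^{izx}dz$, we have
\begin{equation}\label{prod}
(f\star_kg)^\vee(x)=\int_0^1\check f(\rho x)\,\check g(\trho x)\,d\mu_k .
\end{equation}
For $f,g\in\XX$ the function $f\star_kg$ is continuous, and Young's inequality gives
\begin{equation}\label{young}
\begin{gathered}
\|f\star_kg\|_1\le C\|f\|_1\|g\|_1,\qquad\|f\star_kg\|_\infty\le C\|f\|_2\|g\|_2,\\
\|f\star_kg\|_2\le C\min\{\|f\|_1\|g\|_2,\ \|f\|_2\|g\|_1\}.
\end{gathered}
\end{equation}
Finally, put $m_j(z)=z^j/(1+z^{10})$ for $1\le j\le8$.

\begin{lemma}\label{compact}
The map $(f,g)\mapsto(m_if)\star_k(m_jg)$ sends bounded sets of $L^1\times L^1$ to relatively compact sets of $L^1$, and bounded sets of $\XX\times\XX$ to relatively compact sets of $\XX$.
\end{lemma}

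\begin{proof}
Let $\pi_{z_1,z_2}$ be the image of $\mu_k$ under $\vartheta\mapsto\rho z_1+\trho z_2$. If $(z_1,z_2)\ne(0,0)$, this map has at most one critical point. Approximate the density of $\mu_k$ in $L^1(0,1)$ by a continuous function supported away from that point and from $0$ and $1$. For the approximation, the change of variables formula gives an image density which depends continuously in $L^1$ on nearby values of $(z_1,z_2)$. Taking images does not increase total variation. Hence $(z_1,z_2)\mapsto\pi_{z_1,z_2}$ is a bounded continuous map from $\R^2\setminus\{0\}$ to $L^1$.

It follows that $m_i(z_1)m_j(z_2)\pi_{z_1,z_2}$ is continuous on $\R^2$ and tends to zero at infinity. Its range therefore has a compact closed absolutely convex hull in $L^1$. The first assertion now follows from
\begin{equation}\label{push}
(m_if)\star_k(m_jg)=\iint f(z_1)g(z_2)\,m_i(z_1)m_j(z_2)\,\pi_{z_1,z_2}\,dz_1dz_2 .
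\end{equation}
The second follows from the first and the $L^\infty$ bound in \eqref{young}.
\end{proof}

Given $(G,H)\in\XX_e\times\XX_o$, put
\begin{equation}\label{nv}
n=m_1H-m_6G,\quad v=m_1G+m_6H;\qquad\text{equivalently,}\quad n+z^5v=zH,\quad v-z^5n=zG .
\end{equation}
For $\mathbf a=(a_2,a_3,a_4)\in\R^3$ define
\[
\mathcal T_{\mathbf a}(G,H)=\Big(-a_3\,n\star_2(z^2n)+\frac{a_4}2\,(zv)\star_3(zv),\ \ a_2\,n\star_2(z^2v)\Big).
\]
Only the multipliers $m_1,\dots,m_8$ occur here. So $\mathcal T_{\mathbf a}$ is a continuous compact map of $\XX_e\times\XX_o$ into itself.

\begin{lemma}\label{reduction}
If $\mathcal T_{\mathbf a}$ has a nonzero fixed point, then \eqref{hom} has a solution as described in Theorem \ref{profile}.
\end{lemma}

\begin{proof}
Let $(G,H)$ be the fixed point. We have $|m_j|\le C\jb z^{-2}$ and $|\rho z_1+\trho z_2|\le|z_1|+|z_2|$. By \eqref{push}, if $\jb z^s(G,H)\in L^1$ with $s\ge0$, then $\jb z^{s+2}(G,H)\in L^1$. So all moments of $G$ and $H$ are finite. These functions are also bounded. Since $n$ is even and $v$ is odd, $\Psi=(\check n,-i\check v)$ is real. All its derivatives lie in $L^2\cap L^\infty$, and $\Psi\neq0$ by \eqref{nv}. With $\FF=(i\check H,\check G)$, relations \eqref{nv} read
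\begin{equation}\label{borel}
\Psi+J\Psi^{(5)}+\FF'=0 .
\end{equation}
By \eqref{prod}, the fixed point equation reads
\begin{equation}\label{flux}
\begin{split}
\FF_1(x)&=a_2\int\Psi_1(\rho x)\Psi_2''(\trho x)\,d\mu_2,\\
\FF_2(x)&=a_3\int\Psi_1(\rho x)\Psi_1''(\trho x)\,d\mu_2+\frac{a_4}2\int\Psi_2'(\rho x)\Psi_2'(\trho x)\,d\mu_3 .
\end{split}
\end{equation}

We next prove decay. The functions $m_1,m_6$ are holomorphic and $O(|z|^{-4})$ in a strip around $\R$. Hence $\Psi$ is the convolution of $\FF$ with a bounded, exponentially decaying matrix. So if all derivatives of $\FF$ are $O(\jb x^{-s})$, the same is true of $\Psi$. The density of $\mu_k$ is in $L^{3/2}(0,1)$, so that
\[
\int|\Psi^{(j)}(\rho x)|\,d\mu_k\le C\Big(\int_0^1|\Psi^{(j)}(rx)|^3dr\Big)^{1/3}\le C_j|x|^{-1/3}.
\]
By \eqref{flux}, we may start with $s=1/3$. If all derivatives of $\Psi$ are $O(\jb x^{-s})$ with $s<2$, then \eqref{flux} and $\jb{\rho x}\ge\rho\jb x$ show that all derivatives of $\FF$ are $O(\jb x^{-2s})$. After three such steps, $|\Psi^{(j)}(x)|\le C_j\jb x^{-8/3}$.

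Now set, for $t<0$,
\[
S(x,t)=\int_0^\infty e^{\lambda t}\lambda^{2/5}\Psi(\lambda^{1/5}x)\frac{d\lambda}\lambda,\qquad\Phi(y)=5\int_0^\infty e^{-r^5}r\,\Psi(ry)\,dr .
\]
Then $S=|t|^{-2/5}\Phi(x/|t|^{1/5})$, and $S\ne0$ because the Laplace transform is injective. Each $\Phi^{(j)}$ is bounded, and $|\Phi^{(j)}(y)|\le C_j\int_0^\infty r\jb{ry}^{-8/3}dr\le C_j'|y|^{-2}$.

Write $F(S,S)$ as a double integral in $(\lambda_1,\lambda_2)$ and substitute $\lambda_1=\vartheta\lambda$, $\lambda_2=(1-\vartheta)\lambda$. By \eqref{flux},
\[
F(S,S)=\int_0^\infty e^{\lambda t}\lambda^{6/5}\FF(\lambda^{1/5}x)\frac{d\lambda}\lambda .
\]
The left side of \eqref{hom} is therefore $\int_0^\infty e^{\lambda t}\lambda^{2/5}(\Psi+J\Psi^{(5)}+\FF')(\lambda^{1/5}x)\,d\lambda$, which vanishes by \eqref{borel}.
\end{proof}

\subsection{Two positive cases}
If $\mathbf a_*=(0,-1,0)$ or $\mathbf a_*=(0,0,2)$, the second component of $\mathcal T_{\mathbf a_*}$ vanishes, and $\mathcal T_{\mathbf a_*}(G,0)=(Q(G),0)$ with
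\[
Q(G)=(mG)\star_k(\tm G),\qquad (m,\tm,k)=(m_6,m_8,2)\ \text{ or }\ (m_2,m_2,3),
\]
respectively. In both cases $m$ and $\tm$ are even and positive away from $0$, and
\begin{equation}\label{mult}
\begin{gathered}
m\le\min\{z^2,z^{-4}\},\qquad\tm^2\le m,\\
m\le\tm\ \text{ for }|z|\ge1,\qquad\tm\le64m\ \text{ for }|z|\le8 .
\end{gathered}
\end{equation}
We write $G_\pm=\max\{\pm G,0\}$.

\begin{lemma}\label{apriori}
There is $C$ such that, if $\kappa\ge0$ and $G\in\XX_e\setminus\{0\}$ satisfy
\begin{equation}\label{homot}
G=Q(G_+)+\kappa e^{-z^2},
\end{equation}
then $G$ is continuous and everywhere positive, and $\kappa+\|G\|_{\XX}\le C$.
\end{lemma}

\begin{proof}
\noindent\textbf{Step 1: \emph{Positivity.}} Clearly $G$ is continuous and nonnegative. Take $z_*>0$ with $G(\pm z_*)>0$. Then $Q(G)>0$ at all the points $(\pm\rho\pm\trho)z_*$, $0<\vartheta<1$. The numbers $\rho-\trho$ fill $(-1,1)$, and the numbers $\rho+\trho$ fill $(1,2^{4/5}]$. So $G>0$ for $|z|\le2^{4/5}z_*$, and by iteration on all of $\R$.

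\smallskip
\noindent\textbf{Step 2: \emph{Low and high frequencies.}} Let $\Gamma=\int_1^2G>0$ and
\[
w(z_1,z_2)=\mu_k\{\vartheta:\rho z_1+\trho z_2\in[1,2]\}.
\]
By \eqref{push},
\begin{equation}\label{Gam}
\Gamma=\iint(mG)(z_1)\,(\tm G)(z_2)\,w(z_1,z_2)\,dz_1dz_2+\kappa\int_1^2e^{-z^2}dz .
\end{equation}
Let $0<z_1\le8$, $1\le z_2\le2$ and $\rho\le z_1^{1/4}/64$. Then $\rho\le\frac1{32}$, $\rho^5\le\rho z_1\le\frac14$ and $\trho\ge1-\rho^5$. Hence $\rho z_1+\trho z_2\in[1,2]$ if $z_2\le\frac32$, and $-\rho z_1+\trho z_2\in[1,2]$ if $z_2\ge\frac32$. Therefore
\[
w(z_1,z_2)+w(-z_1,z_2)\ge cz_1^{k/4}\ge c'z_1 .
\]
Since $G$ is even, \eqref{Gam} gives $\Gamma\ge c\,\Gamma\int_0^8z\,mG$. Dividing by $\Gamma$, we obtain successively
\begin{equation}\label{low}
\int_0^8z\,mG\,dz\le C,\qquad\Gamma\le C,\qquad\kappa\le C .
\end{equation}

Now let $Z\ge8$ and $z_1,z_2\in[Z,2Z]$. As $\vartheta$ runs through $[4^{-5},1-4^{-5}]$, the function $\rho z_1-\trho z_2$ increases from a negative value to a value at least $Z/4\geq 2$, with derivative at most $CZ$. So $w(z_1,-z_2)\ge c/Z$. From \eqref{mult}, \eqref{Gam} and \eqref{low} we get
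\begin{equation}\label{high}
\int_Z^{2Z}mG\,dz\le CZ^{1/2} .
\end{equation}

\smallskip
\noindent\textbf{Step 3: \emph{The bound in $L^1$.}} Put $g=\|G\|_1$ and suppose $g\ge1$. Since $m\le(zm)^{2/3}$ for $z>0$, H\"older's inequality and \eqref{low} give $\int_0^8(m+\tm)G\le Cg^{1/3}$. By \eqref{mult} and \eqref{high},
\[
\int_8^\infty mG\le C\sum_{j\ge3}\min\{2^{j/2},2^{-4j}g\}\le Cg^{1/9},\qquad\int_8^\infty\tm G\le\Big(g\int_8^\infty mG\Big)^{1/2}\le Cg^{5/9}.
\]
Integrating \eqref{homot}, we find $g\le C\|mG\|_1\|\tm G\|_1+C\le Cg^{8/9}$. Hence $g\le C$.

\smallskip
\noindent\textbf{Step 4: \emph{The bound in $L^2$.}} By Lemma \ref{compact}, the set of all solutions of \eqref{homot} is relatively compact in $L^1$. Given $\varepsilon>0$, each of them can thus be written as $G^1+G^2$, with $\|G^1\|_1\le\varepsilon$ and $\|G^2\|_{\XX}\le C_\varepsilon$. Split the first factor of $Q(G)$ in this way. Then \eqref{young} gives $\|G\|_2\le C\varepsilon\|G\|_2+CC_\varepsilon\|G\|_1+C$, and we take $\varepsilon$ small.
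\end{proof}

We use the standard properties of the Leray--Schauder degree \cite{Deimling}.

\begin{lemma}\label{degree}
There is a bounded open set $\OO\subset\XX_e\setminus\{0\}$ such that $Q$ has no fixed point on $\partial\OO$ and $\deg(\mathrm{Id}-Q,\OO,0)=-1$.
\end{lemma}

\begin{proof}
For $s\in[0,1]$ let $Q_s(G)=Q(G_+-sG_-)$, so that $Q_1=Q$. Since $\|Q_0(G)\|_{\XX}\le C\|G\|_{\XX}^2$, the degree of $\mathrm{Id}-Q_0$ on a small ball, of radius $r_0$, is $1$. By Lemma \ref{apriori} and the homotopy \eqref{homot}, its degree on a large ball, of radius $r_1$, is $0$. The fixed points of $Q_0$ are nonnegative. By excision, for every $\delta>0$ the degree of $\mathrm{Id}-Q_0$ on
\[
\OO=\{G\in\XX_e:\ r_0<\|G\|_{\XX}<r_1,\ \|G_-\|_{\XX}<\delta\}
\]
is $-1$. We claim that, for small $\delta$, every fixed point of any $Q_s$ in $\overline\OO$ is nonnegative. Such a point is a fixed point of $Q_0$, so it is not on $\partial\OO$. The lemma then follows by homotopy invariance.

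If the claim fails, there are $G^j=Q_{s_j}(G^j)$ with $r_0\le\|G^j\|_{\XX}\le r_1$ and $0<\|G^j_-\|_{\XX}\to0$. By Lemma \ref{compact}, a subsequence converges in $\XX$ to a nonzero $G\ge0$ with $G=Q(G)$. By \eqref{young} the convergence is uniform, and by Lemma \ref{apriori} the limit is positive everywhere. So $G_-^j$ vanishes on $[-Z_j,Z_j]$ for some $Z_j\to\infty$. Expanding the quadratic map and discarding its nonnegative terms, we get
\[
G^j_-\le(mG^j_+)\star_k(\tm G^j_-)+(mG^j_-)\star_k(\tm G^j_+).
\]
By \eqref{young} and \eqref{mult}, $\|G^j_-\|_1\le Cr_1Z_j^{-2}\|G_-^j\|_1$. This is impossible for large $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{profile}]
Let $\mathcal B$ be the open unit ball of $\XX_o$. The map $\mathcal T_{\mathbf a_*}$ takes values in $\XX_e\times\{0\}$. By Lemma \ref{degree} and the reduction property of the degree,
\[
\deg(\mathrm{Id}-\mathcal T_{\mathbf a_*},\OO\times\mathcal B,0)=-1 .
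\]
As $\mathbf a\to\mathbf a_*$, we have $\mathcal T_{\mathbf a}\to\mathcal T_{\mathbf a_*}$ uniformly on bounded sets. So $\mathcal T_{\mathbf a}$ has a nonzero fixed point $(G,H)$ for every $\mathbf a$ near $(0,-1,0)$ or $(0,0,2)$. For real $c\ne0$, the pair $(G,H)/c$ is then a fixed point of $\mathcal T_{c\mathbf a}$. These multiples cover \eqref{cone} when $\varepsilon_0$ is small. Lemma \ref{reduction} completes the proof.
\end{proof}

\section{Blow-up for the feedback system}\label{Sblow}

Let $S$ be given by Theorem \ref{profile}. A function $U(x,t)=R^2W(R(x-x_0),R^5(t-T))$ solves \eqref{gen}, \eqref{bc} if and only if $W$ solves
\begin{equation}\label{resc}
W_t=A_RW-\partial_xF(W,W)-R^{-2}\partial_x\big(R^{-2}B_0W+B_2W_{xx}+F_0(W,W)\big).
\end{equation}
We shall solve \eqref{resc} on $I_\Lambda=[-1,-\Lambda^{-5}]$, for a fixed $\Lambda>1$, then replace $R$ by $\Lambda R$ and repeat. Constants written $C_\Lambda$ may depend on $\Lambda$, but not on $R$. On $I_\Lambda$ we have $|\partial_x^jS|\le C_\Lambda\jb x^{-2}$ for $j\le5$.

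\subsection{The linearized system}
For $1\le R\le\infty$ and $v\in\HH_\infty$ consider
\begin{equation}\label{linS}
V_t=A_RV-2\partial_xF(S,V)+f,\qquad V(-1)=v|_{\Omega_R}.
\end{equation}
Apply Proposition \ref{lin} and Lemma \ref{est}(a) on subintervals of small length, independent of $R$. This gives a unique solution in $\ZZ_R(I_\Lambda)$, with
\begin{equation}\label{linSest}
\|V\|_{\ZZ_R(I_\Lambda)}\le C_\Lambda\big(\|v\|+\|f\|_{L^2(I_\Lambda;\YY_R')}\big).
\end{equation}
Taking $f=0$, define a bounded operator on $\HH_\infty$ by
\[
M_\Lambda^Rv=D_\Lambda V(-\Lambda^{-5}),\qquad\text{where } D_\Lambda g=\Lambda^{-2}g(\cdot/\Lambda).
\]
Note that $\|D_\Lambda g\|=\Lambda^{-3/2}\|g\|$. Since $S$ is self-similar, $M^\infty_{2^N}=(M_2^\infty)^N$.

\begin{lemma}\label{weaklim}
Let $R_k\in[1,\infty]$ tend to $\infty$, and let $v_k\rightharpoonup v$ in $\HH_\infty$ with $\|v_k\|\le1$. Then
\[
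\limsup_{k\to\infty}\|M_\Lambda^{R_k}v_k-M^\infty_\Lambda v\|\le\Lambda^{-3/2}.
\]
\end{lemma}

\begin{proof}
We may pass to a subsequence along which the upper limit is attained. The corresponding solutions $V_k$ are bounded in $\ZZ_\infty(I_\Lambda)$, because $\omega_\infty\le\omega_{R_k}$. On each bounded space interval, $\partial_tV_k$ is bounded in $L^2(I_\Lambda;H^{-3})$ for large $k$. By the Aubin--Lions and Arzel\`a--Ascoli theorems, we may assume that $V_k\to V$ weakly in $L^2(I_\Lambda;\YY_\infty)$ and strongly in $L^2(I_\Lambda;H^1_{loc})$, and that $V_k(t)\rightharpoonup V(t)$ for every $t$, with $V$ weakly continuous. We pass to the limit in \eqref{weak} for test functions in $C_c^\infty$, which are dense in $D(A_\infty^*)$. By Proposition \ref{lin}, $V$ is the solution of \eqref{linS} with $R=\infty$, $f=0$ and datum $v$.

By \eqref{interp}, $\int_{I_\Lambda}\int_{|x|>Y}\jb x^{-2}|\partial_xV_k|^2\le C_\Lambda/Y$. Hence $\jb x^{-1}\partial_xV_k\to\jb x^{-1}V_x$ strongly in $L^2(\R\times I_\Lambda)$. In the same space, $\jb xF(S,V_k)\rightharpoonup\jb xF(S,V)$ weakly. With $t_1=-\Lambda^{-5}$, we apply \eqref{energy} to $V_k$, and its equality case to $V$:
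\[
\limsup_k\|V_k(t_1)\|^2\le1+4\iint F(S,V)\cdot V_x\,dxdt=1+\|V(t_1)\|^2-\|v\|^2 .
\]
Since $V_k(t_1)\rightharpoonup V(t_1)$, it follows that $\limsup_k\|V_k(t_1)-V(t_1)\|^2\le1$.
\end{proof}

Every sequence of unit vectors has a weakly convergent subsequence. Applying the lemma to it twice, the second time with $R_k\equiv\infty$, we obtain
\begin{equation}\label{close}
\limsup_{R\to\infty}\|M_\Lambda^R-M_\Lambda^\infty\|\le2\Lambda^{-3/2}.
\end{equation}
Next, let $\Pi_k$ be finite rank orthogonal projections increasing to the identity. The lemma with $R_k\equiv\infty$ and $v=0$ gives $\limsup_k\|M_2^\infty(1-\Pi_k)\|\le2^{-3/2}$. By the analytic Fredholm theorem, the spectrum of $M_2^\infty$ outside the closed disc of radius $2^{-3/2}$ consists of isolated eigenvalues of finite algebraic multiplicity. We can therefore fix $\nu$ with
\[
1<\tfrac32-5\sigma<\nu<\tfrac32
\]
such that $M:=2^\nu M_2^\infty$ has no spectrum on the unit circle.

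\begin{lemma}\label{inverse}
There is $C_*$ such that, for each integer $N\ge1$, there is a linear operator $\mathcal R_N:(h_j)_{j\ge0}\mapsto(w_j)_{j\ge0}$ on $\ell^\infty(\HH_\infty)$, of norm at most $C_*$, with
\[
w_{j+1}=M^Nw_j+h_j\quad(j\ge0),\qquad w_0\in[C_c^\infty(\R)]^2 .
\]
The support of $w_0$ lies in a fixed compact set.
\end{lemma}

\begin{proof}
Let $P$ be the Riesz projection of $M$ for the exterior of the unit disc. It is real and has finite rank, $M$ is invertible on its range, and
\[
\sum_{i\ge0}\big(\|M^i(1-P)\|+\|M^{-i}P\|\big)<\infty .
\]
By density, there is a finite dimensional space $\mathcal E\subset[C_c^\infty(\R)]^2$ which $P$ maps bijectively onto its range. Put
\begin{gather*}
p_j=-\sum_{i\ge j}M^{N(j-1-i)}Ph_i,\qquad w_0=(P|_{\mathcal E})^{-1}p_0,\\
w_j=p_j+M^{Nj}(1-P)w_0+\sum_{0\le i<j}M^{N(j-1-i)}(1-P)h_i .
\end{gather*}
This sequence solves the recurrence. The convergent series above gives a bound independent of $N$.
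\end{proof}

\subsection{One step of the nonlinear system}
Fix $\chi\in C_c^\infty(\Omega_1)$ equal to $1$ near $0$, and put $S_R(x,t)=\chi(x/R)S(x,t)$. Then
\begin{equation}\label{match}
D_\Lambda S_R(-\Lambda^{-5})=S_{\Lambda R}(-1).
\end{equation}

\begin{lemma}\label{step}
Fix $\Lambda>1$. For all large finite $R$ and all $w$ in the closed unit ball of $\HH_\infty$, equation \eqref{resc} has a solution $S_R+V$ on $I_\Lambda$ with
\[
V(-1)=R^{-\nu}w|_{\Omega_R},\qquad\|V\|_{\ZZ_R(I_\Lambda)}\le C_\Lambda R^{-\nu}.
\]
The map $\NN_R(w)=(\Lambda R)^\nu D_\Lambda V(-\Lambda^{-5})\in\HH_{\Lambda R}$ satisfies, on this ball,
\[
\|\NN_R(0)\|\le C_\Lambda R^{\nu-2},\qquad\operatorname{Lip}\big(\NN_R-\Lambda^\nu M_\Lambda^R\big)\le C_\Lambda R^{1-\nu}.
\]
\end{lemma}

\begin{proof}
The equation for $V$ is \eqref{linS} with $f=e_R+\partial_x\ell_R(V)+\partial_xq_R(V)$. Here $e_R$ is the right side minus the left side of \eqref{resc} at $W=S_R$, and
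\begin{align*}
\ell_R(V)&=2F(S-S_R,V)-R^{-4}B_0V-R^{-2}B_2V_{xx}-2R^{-2}F_0(S_R,V),\\
q_R(V)&=-F(V,V)-R^{-2}F_0(V,V).
\end{align*}
Since $S$ solves \eqref{hom}, the expression
\[
\partial_tS_R+J\partial_x^5S_R+\partial_xF(S_R,S_R)=J[\partial_x^5,\chi(\cdot/R)]S+\partial_xF(S_R,S_R)-\chi(\cdot/R)\,\partial_xF(S,S)
\]
vanishes for $|x|\le cR$ and is bounded by $C_\Lambda R^{-3}$ on $\Omega_R$. The other terms of $e_R$ are bounded by $C_\Lambda R^{-2}\jb x^{-2}$. Hence $\|e_R\|_{L^2(I_\Lambda;\YY_R')}\le C_\Lambda R^{-2}$.

The coefficients of $\ell_R$ are bounded by $C_\Lambda R^{-2}\le C_\Lambda R^{-1}\omega_R$. By Lemma \ref{est}, on a ball of $\ZZ_R(I_\Lambda)$ of radius $r$ centered at $0$, the map $V\mapsto\partial_x(\ell_R(V)+q_R(V))$ into $L^2(I_\Lambda;\YY_R')$ has Lipschitz constant at most $C_\Lambda(R^{-1}+Rr)$. Take $r$ to be a large fixed multiple of $R^{-\nu}$. This constant is then at most $C_\Lambda R^{1-\nu}$, which tends to zero.

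By \eqref{linSest}, the contraction principle gives $V$ for large $R$. The same estimate shows that $\|V\|_{\ZZ_R(I_\Lambda)}\le C_\Lambda R^{-2}$ if $w=0$, and that $V$ is a $C_\Lambda$-Lipschitz function of $V(-1)$. Subtracting the solution of \eqref{linS} with $f=0$ and the same datum, and using \eqref{linSest} once more, we obtain the last bound.
\end{proof}

\subsection{Proof of Theorem \ref{main1}}
Since $\nu<3/2$, we can fix $\Lambda=2^N$ with $3C_*\Lambda^{\nu-3/2}\le\frac12$. Note that $M^N=\Lambda^\nu M_\Lambda^\infty$. Given $T>0$, put
\[
R_j=\Lambda^jT^{-1/5},\qquad g_j=\NN_{R_j}-M^N .
\]
If $T$ is small, \eqref{close} and Lemma \ref{step} give, for all $j\ge0$,
\[
\operatorname{Lip}(g_j)\le3\Lambda^{\nu-3/2}\le\frac1{2C_*},\qquad\|g_j(0)\|\le\frac1{2C_*}.
\]
So $(w_j)\mapsto\mathcal R_N\big((g_j(w_j))_j\big)$ is a contraction of the closed unit ball of $\ell^\infty(\HH_\infty)$. Its fixed point satisfies $w_{j+1}=\NN_{R_j}(w_j)$. For small $T$ we also have $w_0\in[C_c^\infty(\Omega_{R_0})]^2$.

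Let $V_j$ be given by Lemma \ref{step} for $R=R_j$ and $w=w_j$, and define
\[
U(x,t)=R_j^2\,(S_{R_j}+V_j)\big(R_j(x-x_0),R_j^5(t-T)\big),\qquad R_{j+1}^{-5}\le T-t\le R_j^{-5}.
\]
By \eqref{match} and the recurrence, consecutive pieces agree at their common time. Hence $U$ solves \eqref{gen}, \eqref{bc} on $[0,T)$, and $U(0)\in[C_c^\infty(0,L)]^2$. On the $j$-th time interval,
\[
\big\|U(t)-\chi(\cdot-x_0)S(\cdot-x_0,t-T)\big\|_{X_0}\le C_\Lambda R_j^{3/2-\nu}\le C_\Lambda(T-t)^{-\sigma}.
\]
Since $|S(x,t)|\le C|x|^{-2}$, the function $(1-\chi)S$ is bounded, and \eqref{asym} follows. Finally, $(T-t)^{3/10}\|S(\cdot-x_0,t-T)\|_{X_0}\to\|\Phi\|_{L^2(\R)}$ and $\sigma<3/10$. This gives the asymptotics of $E(t)$, and so $T_{\max}=T$.\qed

\section{Steady states of large energy}\label{Ssteady}

We return to the original coefficients of \eqref{sys}. A pair $(\eta(x),0)$ solves \eqref{sys} if and only if
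\begin{equation}\label{stat}
b\eta''''+(a_3\eta-a)\big(\eta''+a_3^{-1}\big)\quad\text{is constant}.
\end{equation}
For $\delta,\epsilon\ge0$ put $k=\epsilon^4/b$ and consider
\begin{equation}\label{ode}
\begin{cases}
q''=y-k,\qquad y''+qy=-\delta,\\
(q,q',y,y')(0)=(-a\epsilon^2/b,\ 0,\ k,\ 1).
\end{cases}
\end{equation}
Suppose that, for some $X>0$, the solution exists on $[0,X]$ and
\begin{equation}\label{shoot}
q'(X)=y'(X)=0,\qquad\epsilon X=L/2 .
\end{equation}
Then it extends by even reflection about $X$ to a solution on $[0,2X]$. Define $\eta$ on $[0,L]$ by
\begin{equation}\label{eta}
a_3\eta(x)-a=b\epsilon^{-2}q(x/\epsilon).
\end{equation}
We have $a_3\eta''+1=b\epsilon^{-4}y(\cdot/\epsilon)$. So \eqref{stat} holds, and $\eta=\eta'=\eta''=0$ at both endpoints. We solve \eqref{shoot} in three steps. Where $q>0$ we use the notation
\[
\Sigma=y^2+\frac{y'^2}q,\qquad p=q'+\frac{y'}q .
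\]
The function $p$ is the slope of $q$ with its leading oscillation removed.

\medskip
\noindent\textbf{Step 1: \emph{The limit problem.}}

\begin{lemma}\label{limit}
For $\delta=\epsilon=0$ the solution of \eqref{ode} exists on $[0,\infty)$. For $x>0$ we have $q'>0$, $\Sigma'\le0$ and $qy^2+y'^2\ge1$. Moreover, $q'$ has a limit $\gamma\in(0,\infty)$ at infinity.
\end{lemma}

\begin{proof}
The function $W=\frac12qq'^2+q'y'-\frac12y^2$ satisfies $W(0)=0$ and $W'=\frac12q'^3$. Since $q'\sim x^2/2$ at the origin, $q'$ is initially positive. At a first positive zero of $q'$ we would have both $W>0$ and $W=-y^2/2$. Hence $q'>0$ as long as the solution exists. Consequently
\[
\Sigma'=-q'y'^2/q^2\le0,\qquad(qy^2+y'^2)'=q'y^2\ge0 .
\]
In particular $y=q''$ is bounded, and the solution is global.

Let $x\ge1$ and $\zeta=\sqrt q\,q'$. Then $|y|\le C$ and $|q'y'|\le C\zeta$. From $0<W(1)\le W\le\frac12\zeta^2+C\zeta$ we get $\zeta\ge c>0$, so $q\to\infty$. Next, $W'=\frac12\zeta^2(\log q)'$ shows that $W\to\infty$, and hence $\zeta^2/(2W)\to1$. Finally,
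\[
\Big|\Big(\frac Wq\Big)'\Big|=\frac{q'}{q^2}\Big|\frac{y^2}2-q'y'\Big|\le C\frac{q'\sqrt W}{q^2},\qquad\text{so that}\qquad\Big|\Big(\sqrt{W/q}\Big)'\Big|\le C\frac{q'}{q^{3/2}} .
\]
Thus $\sqrt{W/q}$ has a finite limit, which is at least $(\sqrt{W(x)}-2C)/\sqrt{q(x)}$ for each $x\ge1$. This limit is positive because $W\to\infty$. Since $q'^2\sim2W/q$, the lemma follows.
\end{proof}

\noindent\textbf{Step 2: \emph{The turning point.}} Put $\epsilon_\delta=e^{-\gamma^2/(3\delta)}$.

\begin{lemma}\label{turn}
There are $c,C>0$ such that the following holds if $x_1$ is large enough, and then $\delta_0$ is small enough. For $0<\delta\le\delta_0$ and $0\le\epsilon\le\epsilon_\delta$, there is $X>x_1$ such that the solution of \eqref{ode} exists on $[0,X]$ and
\begin{enumerate}
\item[(i)] $q\ge x^{3/4}$, $|q'|\le C$ and $qy^2+y'^2\ge\frac14$ on $[x_1,X]$;
\item[(ii)] $p>0$ on $[x_1,X)$, $p(X)=0$ and $p'(X)<0$;
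\item[(iii)] $X\ge c\,e^{2\gamma^2/(5\delta)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We write $o(1)$ for a quantity that can be made uniformly small by choosing $x_1$ large and then $\delta_0$ small. The constants $c,C$ do not depend on $x_1,\delta,\epsilon$. Let $\Sigma_0$ be the value of $\Sigma(1)$ for the limit problem, and put $\mathcal A=qy^2+y'^2+2\delta y$. By Lemma \ref{limit} and continuous dependence, at $x=x_1$ we have
\[
p=\gamma+o(1),\qquad q=(\gamma+o(1))x_1,\qquad\Sigma\le\Sigma_0+o(1),\qquad\mathcal A\ge1-o(1).
\]
Let $[x_1,X)$ be the largest interval on which the solution exists and
\begin{equation}\label{boot}
0<p<2\gamma,\qquad\Sigma<\Sigma_0+1,\qquad q>x^{3/4},\qquad x<e^{\gamma^2/\delta}.
\end{equation}
On this interval
\[
|y|\le C,\qquad|y'|\le C\sqrt q,\qquad|q'-p|\le Cq^{-1/2},\qquad|q'|\le C,\qquad q\le Cx .
\]
So the solution continues past $X$. Since $k\le b^{-1}e^{-4\gamma^2/(3\delta)}$, we also have
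\begin{equation}\label{small}
\int_{x_1}^X\big(k+q^{-3/2}\big)dx=o(1).
\end{equation}
Differentiation gives
\begin{gather}
p'=-\frac\delta q-k-\frac{q'y'}{q^2},\qquad\Big(\frac{p^2}2+\delta\log q\Big)'=-kp-\frac{(pq'+\delta)y'}{q^2},\label{id1}\\
\mathcal A'=q'y^2,\qquad\Big(\frac{\mathcal A}q\Big)'=-\frac{q'(y'^2+2\delta y)}{q^2}.\label{id2}
\end{gather}
By \eqref{small} and \eqref{id1},
\begin{equation}\label{adiab}
\frac{p^2}2+\delta\log q=\frac{\gamma^2}2+o(1)\qquad\text{on }[x_1,X].
\end{equation}
In particular $p\le\gamma+o(1)$. Since $p\ge0$, we have $q'\ge-Cq^{-1/2}$, and \eqref{id2} gives $(\mathcal A/q)'\le Cq^{-3/2}$. Hence $\Sigma\le\Sigma_0+o(1)$. So the upper bounds on $p$ and $\Sigma$ in \eqref{boot} remain strict at $X$.

Let $x_2=e^{\gamma^2/(4\delta)}$, which exceeds $2x_1$. For $x\le\min\{x_2,X\}$ we have $\delta\log q\le\gamma^2/4+o(1)$. Then \eqref{adiab} gives $p\ge\gamma/\sqrt2-o(1)$. So $q'\ge\gamma/2$ and $q\ge\gamma x/2\ge2x^{3/4}$ there. Hence $X>x_2$.

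On $[x_2/2,X]$ we have $q^{-1/2}=o(1)\delta$, and \eqref{id1} gives
\begin{equation}\label{conc}
p'\le-\frac\delta{2q}\le-\frac{c\delta}x .
\end{equation}
For $x\in[x_2,X]$ and $s\in[x/2,x]$, it follows that $p(s)\ge c\delta(x-s)/x$. Therefore
\[
q(x)\ge\int_{x/2}^xq'(s)\,ds\ge\frac{c\delta x}8-Cx^{5/8}\ge\frac{c\delta x}{16}\ge2x^{3/4}.
\]
Together with \eqref{adiab}, this also gives $X\le C\delta^{-1}e^{3\gamma^2/(5\delta)}<e^{\gamma^2/\delta}$.

The only condition in \eqref{boot} which can fail at $X$ is thus $p>0$. So $p(X)=0$, and \eqref{conc} proves (ii). Now \eqref{adiab} gives $\delta\log q(X)\ge2\gamma^2/5$, which proves (iii).

It remains to prove the last bound in (i). The function $\widetilde{\mathcal A}=\mathcal A+2\delta\sqrt{\Sigma_0+1}$ satisfies $0\le\widetilde{\mathcal A}-(qy^2+y'^2)\le C\delta$. By \eqref{id2},
\[
\widetilde{\mathcal A}'\ge-Cq^{-1/2}y^2\ge-Cq^{-3/2}\widetilde{\mathcal A}.
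\]
By \eqref{small}, $\widetilde{\mathcal A}\ge1-o(1)$ on $[x_1,X]$, and (i) follows.
\end{proof}

\noindent\textbf{Step 3: \emph{Matching the length and the phase.}}

\begin{proof}[Proof of Theorem \ref{main2}]
Write $\epsilon=s\epsilon_\delta$ with $s\in[0,1]$. By Lemma \ref{turn}(ii), $X$ is a continuous function of $(\delta,s)\in(0,\delta_0]\times[0,1]$. By Lemma \ref{turn}(i), on $[x_1,X]$ we can write
\[
\sqrt q\,y=r\sin\Theta,\qquad y'=r\cos\Theta,\qquad r\ge\tfrac12 .
\]
We choose $\Theta(x_1)$ close to a fixed determination of the angle for the limit problem. Then $\Theta(X)$ is continuous in $(\delta,s)$. For $x_1$ large,
\[
\Theta'=\sqrt q+\frac{q'}{2q}\sin\Theta\cos\Theta+\frac\delta r\sin\Theta\ge1 .
\]
By Lemma \ref{turn}(iii), $\Theta(X)\to\infty$ as $\delta\to0$, uniformly in $s$.

For an integer $n$, consider the continuous functions
\[
f_1(\delta,s)=s\epsilon_\delta X-\frac L2,\qquad f_2(\delta,s)=\Theta(X)-\Big(n+\frac12\Big)\pi .
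\]
We have $f_1<0$ for $s=0$. Since $\frac25>\frac13$, Lemma \ref{turn}(iii) gives $f_1>0$ for $s=1$, after decreasing $\delta_0$. If $n$ is large, then $f_2<0$ for $\delta=\delta_0$, and there is $\delta_n'\in(0,\delta_0)$ such that $f_2>0$ for $\delta=\delta_n'$. By the Poincar\'e--Miranda theorem, $f_1$ and $f_2$ have a common zero $(\delta_n,s_n)$ in $[\delta_n',\delta_0]\times[0,1]$.

At this zero, $y'(X)=0$, $q'(X)=p(X)=0$ and $\epsilon X=L/2$. So \eqref{shoot} holds, and \eqref{eta} defines a steady state $\eta_n$. The function $\Theta(X)$ is bounded on compact sets of parameters. Therefore $\delta_n\to0$ and $\epsilon_n=s_n\epsilon_{\delta_n}\to0$. Since $q\ge1$ on $[x_1,X]$,
\[
\|a_3\eta_n-a\|_{L^2(0,L)}^2\ge b^2\epsilon_n^{-3}(X-x_1)\longrightarrow\infty.\qedhere
\]
\end{proof}

\section{Further comments and open problems}

\noindent$\bullet$ \textit{\textbf{Other coefficients}}

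\smallskip
Condition \eqref{cone} is used only to find a nonzero fixed point of $\mathcal T_{\mathbf a}$. By Lemma \ref{reduction} and Section \ref{Sblow}, the conclusion of Theorem \ref{main1} holds for every $\mathbf a$ for which such a point exists. When $a_3$ and $a_4$ are positive and comparable, their contributions to $\mathcal T_{\mathbf a}$ have opposite signs, and our a priori bounds do not apply.

\begin{question}
Does blow-up occur for all admissible coefficients? In particular, does it occur for the values $a_2/a_3\approx-0.36$, $a_4/a_3\approx1.72$ obtained in the Appendix of \cite{CGP}?
\end{question}

\noindent$\bullet$ \textit{\textbf{Stability of the singularity}}

\smallskip
We have adjusted finitely many parameters in the data, but we have not counted the unstable eigenvalues of $M$.

\begin{question}
Is there an open set of data in $X_0$ whose solutions blow up?
\end{question}

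\section{Appendix}

In the form recalled in \cite[(1.1)]{CGP}, Olver's model is
\begin{equation}\label{olver}
\begin{cases}
\eta_t+u_x+c_1u_{xxx}+b_1u_{xxxxx}+\alpha(\eta u)_x+\frac12\alpha\beta(\theta^2-1)(\eta u_{xx})_x=0,\\
u_t+\eta_x+c_2\eta_{xxx}+b_2\eta_{xxxxx}+\alpha uu_x+\alpha\beta\big[(\eta\eta_{xx})_x+(2-\theta^2)u_xu_{xx}\big]=0 .
\end{cases}
\end{equation}
Here $\alpha,\beta>0$ are the amplitude and long wave parameters, $\theta\in[0,1]$ is the relative height at which the velocity is measured, $\tau$ is the surface tension, and
\begin{gather*}
c_1=\tfrac\beta6(3\theta^2-1),\qquad c_2=\beta\big[\tfrac12(1-\theta^2)-\tau\big],\\
b_1=\tfrac{\beta^2}{120}(5\theta^2-1)^2,\qquad b_2=\tfrac{\beta^2}{24}(1-\theta^2)(5-\theta^2-12\tau).
\end{gather*}

\begin{corollary}
Let $0\le\tau<\frac13$. There is $\theta_0<1$ with the following property. If $\theta_0<\theta<1$, $\alpha,\beta,L>0$, and the gains are as in \eqref{adm}, then \eqref{olver}, \eqref{bc} has solutions with data in $[C_c^\infty(0,L)]^2$ whose energy tends to infinity in finite time.
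\end{corollary}

\begin{proof}
For $\theta<1$ close to $1$, both $b_1$ and $b_2$ are positive. The number $d=\sqrt{b_2/b_1}$ does not depend on $\alpha$ or $\beta$, and tends to $0$ as $\theta\to1$. The pair $(\eta,u/d)$ solves a system whose two fifth order coefficients equal $\sqrt{b_1b_2}$, with gains $\alpha_i/d$ and
\[
(a_2,a_3,a_4)=\alpha\beta\big(\tfrac d2(\theta^2-1),\ d^{-1},\ d(2-\theta^2)\big).
\]
After a change of time scale this system has the form \eqref{gen}, for suitable matrices $B_0$ and $B_2$. Since $(|a_2|+a_4)/a_3\le\frac52d^2$, condition \eqref{cone} holds for $\theta$ close to $1$. The proof of Theorem \ref{main1} allows arbitrary $B_0$ and $B_2$, so it applies.
\end{proof}

These singular solutions have large amplitude and short length scales. They lie outside the regime in which \eqref{olver} approximates water waves.

\end{document}
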